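# ON THE OPTIMAL SIZE-INDEPENDENT RATE OF DETERMINISTIC HALF-QUADRATIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best linear rate that a deterministic half-quadratic (HQ) algorithm can guarantee on criteria of all sizes. The potential $\phi$ is convex and $C^2$, and the residuals of the solution lie in a known compact interval on which $\phi''>0$. The optimal rate is $(\sqrt K-1)/(\sqrt K+1)$, where $K$ is the largest ratio between the slopes of two chords of $\phi'$ with a common endpoint, on that interval. An explicit algorithm attains it without line search. If $\phi''$ is Lipschitz, a variant is also locally quadratic.

## 1. INTRODUCTION

Edge-preserving restoration, tomographic reconstruction and robust regression all require the minimization of a criterion

$$J(x)=J_0(x)+\lambda\sum_{c=1}^M\phi\big(u_c(x)\big),\qquad u(x)=D^tx-w,\qquad x\in\mathbb R^N, \tag{1}$$

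where $J_0(x)=\langle M_0x,x\rangle-2\langle m_0,x\rangle$ is convex, $M_0$ is symmetric and $\lambda>0$. In imaging, the residual $u_c$ of clique $c$ is usually a difference between neighboring pixels. Two common choices of $\phi$ are the hyperbolic and Fair potentials,

$$\phi_H(u)=\sqrt{u^2+s^2},\qquad \phi_F(u)=|u|-s\ln(1+|u|/s).$$

An HQ iteration replaces each term $\phi(u_c)$ by a parabola and minimizes the resulting quadratic. The curvature of the parabola, or *weight*, is a constant $1/\alpha$ for Geman and Yang (GY) [1], and $\phi'(u_c)/u_c$ for Geman and Reynolds (GR) [2]. Allain, Idier and Goussard [3, 4] treat both methods as constant stepsize schemes, and attribute the higher speed of GR to the fact that its weight is closer to $\phi''$; see also [5]. Their comparison suggests a question: *if the parabolas may be chosen freely, using all past iterations, which HQ algorithm is the fastest for a given potential?*

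Let $\kappa$ be the ratio of the extreme values of $\phi''$ on an interval containing the residuals of the solution. To our knowledge, the best general rate that does not depend on $M$ and $N$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is obtained by Peaceman–Rachford (PR) splitting [6] with the best fixed weight [7, Prop. 3]. Variable weights are usually analyzed as a perturbation, whose changes must be summable [8] or infrequent [9]. The best majorizing parabola is studied in [10]. Accelerated reweighting methods [11, 12] have iteration bounds that grow as a power of $M$. As for lower bounds, the classical ones [13, 14] and their second-order version [15] leave the adversary free to design the function, so they do not apply to a prescribed $\phi$.

The present study answers the question for deterministic algorithms, when $\phi$ is convex and $C^2$ and the interval is known, compact, and such that $\phi''>0$ on it. The worst-case error after $n$ iterations is determined within a factor 11, for every $n$. It is governed by a number $K$ that can be much smaller than $\kappa$. On $[-R,R]$ with $R/s$ large, the optimal number of iterations per digit is of order $\kappa^{1/3}$ for $\phi_H$ and $\kappa^{1/4}$ for $\phi_F$.

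## 2. GENERAL FORM OF HQ ALGORITHMS

A potential $\phi$ and a compact interval $I$ are fixed throughout, with

$$\phi\ \text{convex and }C^2\text{ on }\mathbb R,\qquad \phi''\ \text{positive and nonconstant on } I. \tag{2}$$

A criterion (1) is *admissible* if $M_0+DD^t$ is invertible and $J$ has a minimizer $x^*$ with $u^*=u(x^*)\in I^M$. The Hessian at $x^*$ is then positive definite, so $x^*$ is unique. For pixel differences, $I=[-R,R]$ is suitable whenever the gray levels of $x^*$ span a range of at most $R$.

**Definition 1** *An HQ algorithm is given $\phi,I,\lambda,M,N$ and an initial point $x^{(0)}$. At iteration $n\ge1$, it chooses $a\in\mathbb R^M$ and $b\in(0,\infty)^M$, and obtains*

$$x^{(n)}=\arg\min_x\ J_0(x)+\lambda\sum_c\Big(a_cu_c(x)+\frac{b_c}{2}u_c(x)^2\Big). \tag{3}$$

*It then returns an estimate $\hat u^{(n)}\in\mathbb R^M$ of $u^*$, for instance $u(x^{(n)})$. Each choice may be any deterministic function of the given data, of the points $x^{(j)}$ already available, and of the restrictions of $J_0$ and $u$ to their affine hull.*

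If $a_c=\phi'(u_c(x))-b_cu_c(x)$, then (3) yields $x-B^{-1}\nabla J(x)$, with $B=2M_0+\lambda D\,\mathrm{diag}(b)D^t$. The definition therefore covers GY, GR and Newton iterations with positive weights, combined with any relaxation, momentum, line search or minimization over past directions.

Errors are measured by the symmetrized Bregman distance

$$\mathcal E(v)=\sum_c(v_c-u_c^*)\big(\phi'(v_c)-\phi'(u_c^*)\big).$$

Each term increases as $v_c$ moves away from $u_c^*$. Let $\mu_I$ and $L_I$ be the minimum and maximum of $\phi''$ on $I$, so that $\kappa=L_I/\mu_I$. For $v\in I^M$, we have $\mu_I\|v-u^*\|^2\le\mathcal E(v)\le L_I\|v-u^*\|^2$. The best guarantee after $n$ iterations is

$$\mathcal R_n=\inf_{\text{algorithms}}\ \sup_{J,\,x^{(0)}}\ \frac{\mathcal E(\hat u^{(n)})}{\mathcal E(u(x^{(0)}))},$$

where $J$ ranges over admissible criteria of all sizes, and $u(x^{(0)})\ne u^*$.

Finally, let us introduce the chord slopes

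$$S(v,t)=\frac{\phi'(v)-\phi'(t)}{v-t},\qquad S(v,v)=\phi''(v),$$

their extreme values $\mu(v)=\min_{t\in I}S(v,t)$ and $L(v)=\max_{t\in I}S(v,t)$, and

$$K=\max_{v\in I}\frac{L(v)}{\mu(v)},\qquad \sigma=\frac{\sqrt K-1}{\sqrt K+1}. \tag{4}$$

We have $1<K\le\kappa$. The number $\kappa$ compares any two chords, whereas $K$ only compares chords with a common endpoint.

## 3. SUFFICIENT CONDITIONS FOR CONTRACTION

Each clique will carry two auxiliary variables: a point of tangency $v_c\in I$ and a weight $b_c>0$. For an admissible criterion, define

$$V(v,b)=\sum_c\frac{\big(S(v_c,u_c^*)-b_c\big)^2}{b_c}\,(v_c-u_c^*)^2.$$

### 3.1. Update of the points of tangency

Given $(v,b)$, let $x$ solve (3) with $a_c=\phi'(v_c)-b_cv_c$, and set

$$u=u(x),\qquad p_c=\phi'(v_c)+b_c(u_c-v_c), \tag{5a}$$

$$v_c^+=\arg\min_{t\in I}\big|\phi'(t)+b_ct-p_c-b_cu_c\big|. \tag{5b}$$

This is a PR step, clipped to $I$. The next proposition is the usual nonexpansiveness argument [6].

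**Proposition 1** *For every $v\in I^M$ and $b\in(0,\infty)^M$,*

$$\sum_cb_c(u_c-u_c^*)^2+\frac4\lambda\langle M_0(x-x^*),x-x^*\rangle\le V(v,b), \tag{6}$$

$$\sum_c\frac{\big(S(v_c^+,u_c^*)+b_c\big)^2}{b_c}\,(v_c^+-u_c^*)^2\le V(v,b). \tag{7}$$

*Proof.* Let $\tilde u=u-u^*$ and $\tilde p=p-\phi'(u^*)$. The optimality conditions are $\nabla J_0(x)+\lambda Dp=0$ and $\nabla J_0(x^*)+\lambda D\phi'(u^*)=0$. Subtracting them gives

$$\langle\tilde p,\tilde u\rangle=-\frac2\lambda\langle M_0(x-x^*),x-x^*\rangle\le0. \tag{8}$$

By (5a), $\tilde p_c-b_c\tilde u_c=(S(v_c,u_c^*)-b_c)(v_c-u_c^*)$. Hence

$$V(v,b)=\sum_c\big(\tilde p_c^2/b_c+b_c\tilde u_c^2\big)-2\langle\tilde p,\tilde u\rangle. \tag{9}$$

This proves (6), and also $\sum_c(\tilde p_c+b_c\tilde u_c)^2/b_c\le V(v,b)$.

The function $\psi(t)=\phi'(t)+b_ct$ is increasing, and $\psi(v_c^+)$ is the projection of $p_c+b_cu_c$ onto the interval $\psi(I)$. Since this interval contains $\psi(u_c^*)$, we get $|\psi(v_c^+)-\psi(u_c^*)|\le|\tilde p_c+b_c\tilde u_c|$. This gives (7). ∎

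### 3.2. Update of the weights

The slope $S(v_c^+,u_c^*)$ is unknown, but it belongs to $[\mu(v_c^+),L(v_c^+)]$. This range moves at every iteration, and the old weight may be far from it. The following update contracts by the optimal factor for the new range, *whatever the old weight*.

**Proposition 2** *Let $0<\mu\le L$, $b>0$, and*

$$b^+=\frac{2\mu L+b(\mu+L)}{\mu+L+2b}. \tag{10}$$

*Then $b^+\in[\mu,L]$, and for every $S\in[\mu,L]$,*

$$\frac{(S-b^+)^2}{b^+}\le\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^2\frac{(S+b)^2}{b}, \tag{11}$$

$$\frac{(S-b^+)^2}{b^+}\le\frac{(S+b)^2}{b}-2S. \tag{12}$$

*Proof.* The number $b^+$ is the mean of $\mu$ and $L$ with coefficients proportional to $L+b$ and $\mu+b$. The ratio $(S-b^+)/(S+b)$ increases with $S$, and equals $\mp(L-\mu)/(\mu+L+2b)$ at $S=\mu$ and $S=L$. Therefore

$$\frac{(S-b^+)^2/b^+}{(S+b)^2/b}\le\frac{(L-\mu)^2}{(\mu+L+2b)(\mu+L+2\mu L/b)}.$$

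By the Cauchy–Schwarz inequality, the last denominator is at least $(\mu+L+2\sqrt{\mu L})^2$. This proves (11).

For (12), write

$$\frac{(S+b)^2}{b}-\frac{(S-b^+)^2}{b^+}=4S-(b^+-b)-S^2\Big(\frac1{b^+}-\frac1b\Big).$$

At most one of the two subtracted terms is positive. Each is at most $2S$, because

$$b^+-b=\frac{2(\mu L-b^2)}{\mu+L+2b}\le2\mu,\qquad \frac1{b^+}-\frac1b=\frac{2(b^2-\mu L)}{b\,(2\mu L+b(\mu+L))}\le\frac2L.\qquad∎$$

## 4. OPTIMAL GLOBAL RATE OF HQ ALGORITHMS

### 4.1. Global convergence of the chord algorithm

Let $v^{(0)}$ be the projection of $u(x^{(0)})$ onto $I^M$, and let $b_c^{(0)}=\big(\mu(v_c^{(0)})L(v_c^{(0)})\big)^{1/2}$. Iteration $n$ of the *chord algorithm* has two steps:

1. From $(v^{(n-1)},b^{(n-1)})$, compute $x^{(n)}=x$ and $v^{(n)}=v^+$ as in §3.1.
2. For each clique, obtain $b_c^{(n)}$ from $b_c^{(n-1)}$ by (10), with $\mu=\mu(v_c^{(n)})$ and $L=L(v_c^{(n)})$.

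As with GR, an iteration consists of one linear system and $M$ independent scalar updates.

Let $\ell=\lfloor1/(1-\sigma^2)\rfloor$. The estimate $\hat u^{(n)}$ is $v^{(0)}$ if $n<\ell$, and the componentwise median of $v^{(n-\ell+1)},\dots,v^{(n)}$ otherwise. The median only serves to make the constant in (14) absolute. We write $V_n=V(v^{(n)},b^{(n)})$.

**Theorem 1** *Assume (2). For every admissible criterion, every $x^{(0)}$ and every $n\ge1$, the chord algorithm satisfies*

$$\mu_I\|u(x^{(n)})-u^*\|^2+\frac4\lambda\langle M_0(x^{(n)}-x^*),x^{(n)}-x^*\rangle\le V_{n-1}\le\frac{4\sigma^{2n}}{1-\sigma^2}\,\mathcal E(v^{(0)}), \tag{13}$$

$$\mathcal E(\hat u^{(n)})\le11\,\sigma^{2n}\,\mathcal E(v^{(0)}). \tag{14}$$

*In particular, $\|x^{(n)}-x^*\|=O(\sigma^n)$ and $\mathcal R_n\le11\,\sigma^{2n}$.*

*Proof.* All weights lie in $[\mu_I,L_I]$. Apply Proposition 2 with $S=S(v_c^{(n)},u_c^*)$, multiply by $(v_c^{(n)}-u_c^*)^2$, and sum over $c$. With (7), this gives

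$$V_n\le\sigma^2V_{n-1},\qquad V_n\le V_{n-1}-2\mathcal E(v^{(n)}). \tag{15}$$

Initially, each ratio $S/b$ lies in $[K^{-1/2},K^{1/2}]$. Since $(S-b)^2/b=S\,(S/b+b/S-2)$,

$$V_0\le(K^{1/2}+K^{-1/2}-2)\,\mathcal E(v^{(0)})=\frac{4\sigma^2}{1-\sigma^2}\,\mathcal E(v^{(0)}).$$

Together with (6) and (15), this proves (13). The left side of (13) is a positive definite form in $x^{(n)}-x^*$, whence the rate for the iterates.

Put $r=\sigma^2$. Then $1-1/\ell\le r<\ell/(\ell+1)$, and $(1-r)r^{\ell-1}$ decreases on this range. Thus

$$r^{\ell-1}\ge\ell(1-r)r^{\ell-1}\ge\big(\ell/(\ell+1)\big)^\ell\ge1/\mathrm e.$$

This gives (14) for $n<\ell$. For $n\ge\ell$, in each clique at least half of the $\ell$ values lie at or beyond their median, as seen from $u_c^*$. Hence, by (15),

$$\mathcal E(\hat u^{(n)})\le\frac2\ell\sum_{k=n-\ell+1}^n\mathcal E(v^{(k)})\le\frac{V_{n-\ell}}\ell\le\frac{4r^n\,\mathcal E(v^{(0)})}{\ell(1-r)r^{\ell-1}}\le4\mathrm e\,r^n\mathcal E(v^{(0)}).$$

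Finally, $4\mathrm e<11$ and $\mathcal E(v^{(0)})\le\mathcal E(u(x^{(0)}))$. ∎

### 4.2. A lower bound for all HQ algorithms

Following [13, 14], we build the criterion while the algorithm runs, so that each iteration uncovers only one new variable. The difficulty is that (3) solves a full linear system with arbitrary weights. We need the following consequence of the barycentric spanner construction [16].

**Lemma 1** *Let $(z_c)_{c\in C}$ be a finite family in $\mathbb R^N$, and let $T\ge1$ be an integer. There is a set $P\subset C$, with $|P|\le NT$, such that every $y\in\mathbb R^{C\setminus P}$ has an extension to $C$ satisfying*

$$\sum_{c\in C}y_cz_c=0,\qquad |y_i|\le\frac1T\sum_{c\notin P}|y_c|\quad\text{for } i\in P.$$

*Proof.* Extract from the family a basis of its span with maximal volume. By Cramer's rule, all members of the family have coordinates in $[-1,1]$ in this basis. Remove the basis and repeat, $T$ times in all. Let $P$ collect the removed indices. Expand $-\sum_{c\notin P}y_cz_c$ in each of the $T$ bases, and average the expansions. ∎

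**Theorem 2** *Assume (2).*

*(a) For every $n\ge1$, $\mathcal R_n\ge\sigma^{2n}$.*

*(b) There exist $\varepsilon_0>0$ and, for each $\tau\in(0,\sigma)$, a constant $\Gamma_\tau$ with the following property. If $n\ge1$ and $M\ge\Gamma_\tau n^2\tau^{-2n}$, every HQ algorithm started at $0$ has $\|\hat u^{(n)}-u^*\|_\infty\ge\varepsilon_0$ on some admissible criterion with $M$ cliques.*

*Proof.* Fix an algorithm, $n\ge1$ and $\tau\in(0,\sigma)$.

*Step 1: an elementary cell.* By continuity of $S$, we can choose a scalar $v$ interior to $I$ and $t_1,t_2\in I\setminus\{v\}$ such that, with $S_i=S(v,t_i)$ and $\chi=\sqrt{S_2/S_1}$,

$$\chi^2\ge\frac{1+K}2,\qquad\frac{\chi-1}{\chi+1}>\tau.$$

Let $e_i=t_i-v$. Define pairs $(f,g)$ of type 1 and of type 2 by

$$\frac{e_1}2\big(1+\chi^{-1},\,1-\chi^{-1}\big)\qquad\text{and}\qquad\frac{e_2}2\big(1+\chi,\,1-\chi\big).$$

Thus $f+g=e_i$ for type $i$, while $fg>0$ for type 1 and $fg<0$ for type 2. To any pair, associate $q=\phi'(v+f+g)-\phi'(v)$.

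A *cell* consists of $n_1$ pairs of type 1 and $n_2$ pairs of type 2. With $E_i=n_iS_ie_i^2$, summation over a cell gives

$$\sum fg=\tfrac14(S_1^{-1}-S_2^{-1})(E_1-E_2),$$

$$F:=\sum fq=\tfrac12\big[E_1(1+\chi^{-1})+E_2(\chi+1)\big],$$

$$G:=-\sum gq=\tfrac12\big[E_2(\chi-1)-E_1(1-\chi^{-1})\big].$$

If $E_1=E_2$, then $G/F=(\chi-1)^2/(\chi+1)^2$. We fix $n_1,n_2$ with $E_1/E_2$ slightly above 1, so that

$$\sum fg\ge0,\qquad G>\tau^2F. \tag{16}$$

Put $E=F-G=E_1+E_2$ and $A=\sum(|f|+|g|)$.

*Step 2: form of the criterion.* By (16), every small enough $\eta>0$ satisfies $[v-\eta,v+\eta]\subset I$ and

$$G-\eta>(1+\eta)\,\tau^2\max\Big\{F+\eta,\ \frac{E+\eta}{1-\tau^2}\Big\}. \tag{17}$$

Fix such an $\eta$, and an integer

$$h\ge\max\{n_1+n_2,\ A/\eta,\ 2A^2L_I/\eta,\ E/(\mu_I\eta^2)\}.$$

None of these choices depends on $n$. Let $N=n+1$ and

$$\bar\nu_k=\frac{\tau^{-2(N-k)}}\eta\quad(1\le k\le n),\qquad\bar\nu_N=\frac1{\eta(1-\tau^2)},\qquad\nu_k=\lceil\bar\nu_k\rceil.$$

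Then $\nu_k\le(1+\eta)\bar\nu_k$ and $\sum_k\bar\nu_k=\tau^{-2n}\bar\nu_N$.

Partition the cliques into blocks $C_1,\dots,C_N$ with $|C_k|\ge4hN^2\nu_k$. For a suitable $\Gamma_\tau$, this is possible whenever $M\ge\Gamma_\tau n^2\tau^{-2n}$. We take $\lambda=1$, $x^{(0)}=0$ and

$$J_0(x)=\frac12\sum_{k=1}^N\gamma_kx_k^2-\gamma_0x_1,\qquad u_c(x)=v+f_cx_k+g_cx_{k+1}\quad(c\in C_k),$$

where $g_c=0$ on $C_N$.

*Step 3: choice of the pairs.* Let $(a^j,b^j)$ be the coefficients chosen at iteration $j$. For $k\le n$, block $C_k$ is filled once $(a^k,b^k)$ is announced. Block $C_N$ is filled once $\hat u^{(n)}$ is announced. Step 5 shows that this order is consistent.

For $c\in C_k$, let $z_c\in\mathbb R^N$ have entries $1$ and $a_c^j+b_c^jv$ for $j\le\min(k,n)$, padded with zeros. Apply Lemma 1 with $T=hN\nu_k$ to $C_k$, which gives $P$, and then to $C_k\setminus P$, which gives $P'$. Coefficients not specified below are zero.

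For $k\le n$, proceed as follows.

- Place $\nu_k$ cells on cliques outside $P\cup P'$, one pair per clique. Among these cliques, give type 1 to those with the largest weights $b_c^k$. If $\beta>0$ separates the weights of the two types, then $\sum b_c^kf_cg_c\ge\beta\sum f_cg_c\ge0$.
- Extend $f$ to $P$ and $g$ to $P'$ by Lemma 1. The product $f_cg_c$ vanishes on both sets.
- On $N+1$ unused cliques, take $\zeta\ne0$ with $\sum\zeta_cz_c=0$, and set $f_c=-g_c=\xi\zeta_c$. These cliques contribute $-\xi^2\sum b_c^k\zeta_c^2$ to $\sum b_c^kf_cg_c$. Choose $\xi$ so that the total is zero.

For $k=N$, place $\nu_N$ cells on the cliques outside $P\cup P'$ where $|\hat u_c^{(n)}-v|$ is smallest. Replace each pair $(f,g)$ by $(f+g,0)$, and extend $f$ to $P$ by Lemma 1. At least $h\nu_N$ cliques outside $P\cup P'$ remain unused.

By construction,

$$\sum_{C_k}f_cz_c=\sum_{C_k}g_cz_c=0\quad(k\le N),\qquad\sum_{C_k}b_c^kf_cg_c=0\quad(k\le n). \tag{18}$$

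On $P\cup P'$, we have $|f_c+g_c|\le A/(hN)\le\eta$. Hence $v+f_c+g_c\in I$ for every clique. Moreover, the terms $f_cq_c$ and $g_cq_c$ are nonnegative on $P\cup P'$, and their total is at most $2hN^2\nu_kL_IA^2/(hN)^2\le\eta\nu_k$.

Let $F_k=\sum_{C_k}f_cq_c$ and $G_k=-\sum_{C_k}g_cq_c$, so that $G_N=0$. Since $q_c=0$ whenever $f_c=-g_c$, we obtain

$$F_k\le\nu_k(F+\eta),\quad G_k\ge\nu_k(G-\eta)\quad(k\le n),\qquad F_k-G_k\le\nu_k(E+\eta)\quad(k\le N). \tag{19}$$

*Step 4: the minimizer.* Set $\gamma_1=1$, $\gamma_0=1+F_1$, and $\gamma_k=G_{k-1}-F_k$ for $k\ge2$. The ratio $\bar\nu_k/\bar\nu_{k-1}$ equals $\tau^2$ for $k\le n$, and $\tau^2/(1-\tau^2)$ for $k=N$. So (17) and (19) give $\gamma_k>0$ for all $k\ge1$.

The first entry of $z_c$ in (18) shows that $f$ and $g$ sum to zero on each block. At $x=(1,\dots,1)$, we therefore have

$$\partial_1J=\gamma_1-\gamma_0+F_1=0,\qquad\partial_kJ=\gamma_k+F_k-G_{k-1}=0\quad(k\ge2).$$

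The criterion is thus admissible, with $u_c^*=v+f_c+g_c$.

*Step 5: what the algorithm sees.* Up to a constant, the quadratic minimized at iteration $j\le n$ is

$$J_0(x)+\sum_c\Big[(a_c^j+b_c^jv)(u_c(x)-v)+\frac{b_c^j}2(u_c(x)-v)^2\Big].$$

By (18), the blocks $C_k$ with $k\ge j$ contribute no linear term, and the coefficient of $x_jx_{j+1}$ is zero. The quadratic is therefore the sum of a function of $(x_1,\dots,x_j)$ and a positive definite form in $(x_{j+1},\dots,x_N)$.

It follows that $x^{(j)}$ belongs to $X_j=\{x:\ x_k=0\text{ for }k>j\}$. The restrictions of $J_0$ and $u$ to $X_j$, and hence $x^{(j)}$ itself, depend only on the first $j$ blocks. By induction, each announcement used in Step 3 is determined by the blocks already filled.

*Step 6: the error.* By (19),

$$\mathcal E(u(x^{(0)}))=\sum_k(F_k-G_k)\le(1+\eta)(E+\eta)\,\tau^{-2n}\nu_N.$$

Let $\delta$ be the largest value of $|\hat u_c^{(n)}-v|$ over the cells of $C_N$. On the unused cliques of this block, $u_c^*=v$ and $|\hat u_c^{(n)}-v|\ge\delta$.

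If $\delta>\eta$, the unused cliques give $\mathcal E(\hat u^{(n)})\ge h\nu_N\mu_I\eta^2\ge\nu_NE$. If $\delta\le\eta$, the cells give $\mathcal E(\hat u^{(n)})\ge\nu_NE(\eta)$, where

$$E(\eta)=\sum_{i=1}^2n_i\min_{|t-v|\le\eta}(t-t_i)\big(\phi'(t)-\phi'(t_i)\big)\le E.$$

Since the algorithm was arbitrary,

$$\mathcal R_n\ge\frac{E(\eta)}{(1+\eta)(E+\eta)}\,\tau^{2n}.$$

As $\eta\to0$, $E(\eta)\to E$. Letting then $\tau\to\sigma$ proves (a).

The same two groups of cliques give, for $i=1,2$,

$$\|\hat u^{(n)}-u^*\|_\infty\ge\max\{\delta,\,|e_i|-\delta\}\ge|e_i|/2.$$

Each $S_i$ is a value of $\phi''$ between $v$ and $t_i$, and $S_2/S_1\ge(1+K)/2>1$. By uniform continuity of $\ln\phi''$ on $I$, $\max_i|e_i|$ has a positive lower bound that does not depend on $\tau$. This proves (b). ∎

Theorems 1 and 2 give, for every $n\ge1$,

$$\sigma^{2n}\ \le\ \mathcal R_n\ \le\ 11\,\sigma^{2n}.$$

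In particular, Newton's method with exact line search cannot guarantee a better size-independent rate than the chord algorithm.

### 4.3. Dependence on the number of cliques

Let $n(M,\varepsilon)$ be the least $n$ for which some HQ algorithm guarantees $\|\hat u^{(n)}-u^*\|_\infty\le\varepsilon$ on all admissible criteria with $M$ cliques, from every initial point.

**Corollary 1** *Assume (2), and fix $\varepsilon\in(0,\varepsilon_0)$. As $M\to\infty$,*

$$n(M,\varepsilon)\sim\frac{\ln M}{2\ln(1/\sigma)}.$$

*Proof.* By (14), the chord algorithm satisfies $\|\hat u^{(n)}-u^*\|^2\le11\kappa|I|^2M\sigma^{2n}$, where $|I|$ is the length of $I$. This gives the upper bound. Theorem 2(b) gives $\liminf n(M,\varepsilon)/\ln M\ge1/(2\ln(1/\tau))$ for every $\tau\in(0,\sigma)$. ∎

## 5. ASYMPTOTIC BEHAVIOR AND COMPARISON WITH GY AND GR

The optimal global rate is compatible with the local order of Newton's method. It suffices to discard chords that are too long to end at $u_c^*$. In the notation of (5), let

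$$\Delta=\frac2{\mu_I}\big(\|p-\phi'(v^+)\|+L_I\|u-v^+\|\big).$$

The *localized* chord algorithm applies (10) with $\mu$ and $L$ equal to the extreme values of $S(v_c^+,t)$ over $t\in I$, $|t-v_c^+|\le\Delta$. Its weights approach the local slopes of $\phi'$, a choice also used in wave-based circuit solvers [17].

**Theorem 3** *Assume (2), and let $\phi''$ be $\Lambda$-Lipschitz on $I$. On every admissible criterion, the localized algorithm satisfies (13), (14) and*

$$V_n\le\min\big\{\sigma^2,\ 4\kappa^2\Lambda^2\mu_I^{-3}\,V_{n-1}\big\}\,V_{n-1}.$$

*Hence $x^{(n)}\to x^*$ from any initial point, with R-order at least two.*

*Proof.* Let $e=v^+-u^*$, $X=\|u-v^+\|$ and $Y=\|p-\phi'(v^+)\|$. Expanding $\langle\tilde p,\tilde u\rangle$ in (8) gives

$$0\ge\mu_I\|e\|^2-(L_IX+Y)\|e\|-XY.$$

Here $L_IX+Y=\mu_I\Delta/2$, and so $XY\le\mu_I\Delta^2/16$. It follows that $\|e\|\le\Delta$. The reduced range $[\mu,L]$ thus still contains $S(v_c^+,u_c^*)$, and the proof of Theorem 1 applies unchanged.

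Let $W=(V_{n-1}/\mu_I)^{1/2}$. By (8) and (9), $\|\tilde u\|\le W$ and $\|\tilde p\|\le L_IW$. By (15), $\|e\|\le W$. Hence $X\le2W$, $Y\le2L_IW$ and $\Delta\le8\kappa W$.

The slope $S(v,t)=\int_0^1\phi''(v+\xi(t-v))\,d\xi$ is $(\Lambda/2)$-Lipschitz in $t$, so $L-\mu\le\Lambda\Delta$. Therefore, in every clique,

$$\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\le\frac{L-\mu}{4\mu_I}\le\frac{2\kappa\Lambda W}{\mu_I}.$$

Inequalities (7) and (11) now give the recursion, and (13) transfers it to the iterates. ∎

Let us compare with the constant stepsize schemes of [3]. Take $I=[-R,R]$ and $\phi$ even, and consider

$$x^+=x-\theta B(x)^{-1}\nabla J(x),\qquad B(x)=2M_0+\lambda D\,\mathrm{diag}\{\beta(u_c(x))\}D^t, \tag{20}$$

where $\theta>0$ and $\beta$ is even, continuous and positive. This includes GY and GR. Put $k_R=\phi'(R)/(R\phi''(R))$.

**Proposition 3** *If (20) converges to $x^*$ from every initial point on every admissible criterion, then its local rate exceeds $1-2/k_R$ on some admissible criterion. If $\beta$ is constant, this rate is at least $1-2\phi''(R)/\phi''(0)$.*

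*Proof.* For $J(x)=\phi(x)$, the iteration is $x^+=(1-\rho(x))x$, with $\rho(x)=\theta\phi'(x)/(x\beta(x))$. If $\rho(x)=2$ for some $x>0$, there is a cycle of period two. If $\rho>2$ on $(0,\infty)$, then $|x|$ increases. By continuity, $\rho<2$ on $(0,\infty)$. For constant $\beta$, letting $x\to0$ gives $\theta\phi''(0)/\beta\le2$.

Now take $J(x)=\phi(x)-\phi'(R)x$. The derivative of the iteration at $x^*=R$ is $1-\theta\phi''(R)/\beta(R)=1-\rho(R)/k_R$, and both claims follow. ∎

It remains to estimate $K$ for $\phi_H$ and $\phi_F$. In both cases $\phi'(u)=u/\omega(u)$, where $\omega$ is 1-Lipschitz. Consequently,

$$\omega(v)S(v,t)=1-\phi'(t)\,\frac{\omega(v)-\omega(t)}{v-t}\in[1-p_R,\,1+p_R],\qquad p_R=\phi'(R). \tag{21}$$

Since $k_R=S(R,0)/S(R,R)$, we get $k_R\le K\le(1+p_R)/(1-p_R)$. With $\varrho=R/s$, this reads

$$\phi_H:\quad1+\varrho^2\le K\le4(1+\varrho^2),\qquad\kappa=(1+\varrho^2)^{3/2},$$

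$$\phi_F:\quad1+\varrho\le K\le1+2\varrho,\qquad\kappa=(1+\varrho)^2.$$

The table gives the order of the worst-case number of iterations per digit as $\varrho\to\infty$. For PR, the bound of [7] is applied after continuing $\phi$ quadratically outside $I$.

| Algorithm | $\phi_H$ | $\phi_F$ |
|---|---|---|
| GY, any globally convergent $(\theta,\alpha)$ (lower bound) | $\varrho^3$ | $\varrho^2$ |
| GR, or any globally convergent scheme (20) (lower bound) | $\varrho^2$ | $\varrho$ |
| PR with the best fixed weight (bound of [7]) | $\varrho^{3/2}$ | $\varrho$ |
| Chord algorithm (optimal) | $\varrho$ | $\varrho^{1/2}$ |

The orders in the last row can be reached without computing $\mu(v)$ and $L(v)$. Using the bounds (21) in their place, update (10) becomes

$$b^+=b_{\rm GR}\,\frac{b+(1-p_R^2)\,b_{\rm GR}}{b+b_{\rm GR}},\qquad b_{\rm GR}=\frac1{\omega(v^+)},$$

where $b_{\rm GR}$ is the GR weight at $v^+$. Propositions 1 and 2 then give the rate (4), with $K$ replaced by $(1+p_R)/(1-p_R)$.

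In conclusion, under (2), two auxiliary variables per clique suffice to reach the best size-independent rate of any deterministic HQ algorithm. The results count exact linear solves, so they do not reflect the saving that GY obtains by factorizing its matrix only once. They also require a valid interval $I$, and they do not cover the Huber function. Finally, the criteria of Theorem 2 use a general matrix $D$; whether a better rate is possible for differences on a regular grid remains open.
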